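\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\Nl}{\mathcal{N}}

\begin{document}
\title{Recovery of band-limited surfaces from random samples: an elementary proof of the sampling theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} The sampling theorem of Zou and Jacob states that almost every irreducible surface of bandwidth $\Lambda$ is determined by $|\Lambda|-1$ random points on it. We give a complete proof in less than a page, using only Gauss's lemma, the implicit function theorem and Fubini's theorem. It applies to every irreducible surface, including singular and disconnected ones. The key step is to exhibit, at each common zero of two coprime trigonometric polynomials, two equations with independent gradients. This replaces the dimension theory of varieties. The same step handles over-estimated bandwidths and unions of surfaces. For unions, the conditions of Zou and Jacob are correct for two components but can fail for three, and we give the necessary and sufficient conditions.

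\section{Introduction}

Many imaging methods assume that the data lie on a surface in a high dimensional space. Zou and Jacob \cite{ZJ} model this surface as the zero set of a trigonometric polynomial $\psi$ with frequencies in a finite set $\Lambda$. Each sample gives one linear equation for the coefficients of $\psi$, which matter only up to scale. Hence at least $|\Lambda|-1$ samples are needed. The main theorem of \cite{ZJ} (Theorem 5, in the numbering of the arXiv version) says that this many random samples suffice when $\psi$ is irreducible.

There are two things to prove: \textbf{(a)} a trigonometric polynomial that is not a multiple of $\psi$ vanishes on a part of the surface of zero area, and \textbf{(b)} each new sample therefore gives a new equation until only $\psi$ is left. The difficulty lies in (a), which has to turn the irreducibility of a complex polynomial into a statement about the area of a real, possibly singular set.

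We prove (a) directly. At a common zero, some derivative $f$ of $\psi$ vanishes and has $\partial_l f\ne0$ for some $l$. We then eliminate \emph{that} variable $x_l$ from the two equations. This produces a second function $g$ that vanishes at the point, has nonzero gradient there, and does not depend on $x_l$. The two gradients are automatically independent, and only countably many pairs $(f,g)$ can occur. The whole proof of the main theorem consists of the degree count \eqref{scalar} and Sections \ref{sec:inter} and \ref{sec:mainproof}.

For planar curves, worst-case sampling bounds follow from B\'ezout's inequality \cite{ZPJ}. In higher dimensions, \cite{ZJ} derives (a) from a dimension theorem for intersections of varieties, which must then be transferred to the real torus, and uses the Nullstellensatz to set up minimal polynomials. Its argument for (b) applies (a) to a polynomial that depends on the very samples being tested, so it needs a repair. The closest other result we know is due to Pauwels, Putinar and Lasserre \cite[Section 4.1]{PPL}. They prove the analogous theorem for polynomials of bounded degree on an irreducible real algebraic set of any codimension. Their argument rests on the existence of regular points and on the Zariski density of Euclidean neighborhoods of such points. The elementary result of \cite[Corollary 0.2]{DSV} assumes that the surface is analytically parametrized by a connected domain, which excludes the disconnected case.

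Our proof differs from these in three ways. \textbf{(i)} It uses no Nullstellensatz, no dimension theory of varieties and no Zariski topology. \textbf{(ii)} It treats regular and singular points alike and never uses connectedness. \textbf{(iii)} It has no exceptional set of surfaces.

The separate ingredients are known. Elimination by Gauss's lemma is the textbook argument for plane curves \cite[Section 1.6]{Fulton}. Covering the zeros of one analytic function by the regular zeros of its derivatives is the method of Mityagin \cite{Mityagin}. Exposing the samples one at a time is standard; see \cite[Lemma 2.1]{XN} and \cite{DSV}. Our formula for unions is a probabilistic form of Rado's theorem \cite{Rado}; see also \cite{Lovasz}. None of these results is assumed below. The simplification comes from combining the first two ideas to get two independent gradients.

\subsection{Terminology and Notation}

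Throughout, $n\ge2$ and $j=\sqrt{-1}$. For finite $\Gamma\subset\mathbb Z^n$, let $T_\Gamma$ be the complex span of the functions $\exp(j2\pi\kk^T\x)$, $\kk\in\Gamma$. Its dimension is $|\Gamma|$. A \emph{box} is a product of $n$ finite intervals of integers, and $\Gamma\ominus\Lambda=\{\kk\in\mathbb Z^n:\kk+\Lambda\subseteq\Gamma\}$. \emph{Area} means $(n-1)$-dimensional Hausdorff measure.

A \emph{random sample} on a set $\Sf$ is a random point of $\Sf$ that falls in each set of zero area with probability zero. The uniform distribution on a surface is the basic example. Such a sample exists only if $\Sf$ has positive area, in keeping with the assumption of \cite{ZJ} that surfaces have dimension $n-1$.

\section{Band-limited surface representation}

A nonzero trigonometric polynomial and its zero set are written as
\[
\psi(\x)=\sum_{\kk}c_{\kk}\exp(j2\pi\kk^T\x),\qquad
\Sf[\psi]=\{\x\in[0,1)^n:\psi(\x)=0\}.
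\]
With $z_l=\exp(j2\pi x_l)$, trigonometric polynomials become Laurent polynomials in $z_1,\dots,z_n$, and divisibility refers to this ring. Multiplying $\psi$ by a suitable monomial gives an ordinary polynomial $\mathcal P[\psi]$ that is divisible by no $z_l$. We call $\psi$ \emph{irreducible} if $\mathcal P[\psi]$ is irreducible in $\mathbb C[z_1,\dots,z_n]$.

Let $\supp\psi=\{\kk:c_\kk\neq0\}$, and let $B(\psi)$ be the smallest box containing it. We say that $\psi$ \emph{has bandwidth} $\Lambda$ if
\[
\supp\psi\subseteq\Lambda\subseteq B(\psi).
\]
This says that $\Lambda$ is not over-estimated. It allows $\Lambda$ to be the support, the smallest box, or anything in between. For a prescribed $\Lambda$ of any shape, it holds whenever all $c_\kk$, $\kk\in\Lambda$, are nonzero, and so for almost all coefficient vectors.

\section{Lifting mapping and the null-space}

The lifting of a point is the column vector $\Phi_\Gamma(\x)=(\exp(j2\pi\kk^T\x))_{\kk\in\Gamma}$. The feature matrix $\Phi_\Gamma(\X)$ of the samples $\X=(\x_1,\dots,\x_N)$ has the columns $\Phi_\Gamma(\x_t)$. We identify its left null-space with
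\[
\Nl_\Gamma(\X)=\{\eta\in T_\Gamma:\eta(\x_1)=\dots=\eta(\x_N)=0\},
\]
so that $\rank\Phi_\Gamma(\X)=|\Gamma|-\dim\Nl_\Gamma(\X)$.

For samples on $\Sf[\psi]$, this space contains all multiples of $\psi$ in $T_\Gamma$. These are easy to count. In a product, the highest exponents of $z_l$ add, and so do the lowest. Thus $B(\psi\gamma)=B(\psi)+B(\gamma)$ for $\gamma\ne0$, and for a box $\Gamma$,
\begin{equation}\label{multiples}
\psi\gamma\in T_\Gamma\iff\gamma\in T_{\Gamma\ominus B(\psi)}.
\end{equation}
Taking $\Gamma=B(\psi)$, we see that if $\psi$ has bandwidth $\Lambda$, then
\begin{equation}\label{scalar}
\text{the only multiples of $\psi$ in $T_\Lambda$ are its scalar multiples.}
\end{equation}

\section{Surface recovery from samples}\label{sec:sampling}

We state the results in the three settings of \cite{ZJ}. The proofs are in the Appendix.

\subsection{Case 1: One irreducible surface, minimal lifting}

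\begin{prop}\label{prop:rank}
Let $\psi$ be irreducible with bandwidth $\Lambda$, and let $\x_1,\dots,\x_N$ be independent random samples on $\Sf[\psi]$. With probability one,
\[
\rank\Phi_\Lambda(\X)=\min(N,|\Lambda|-1).
\]
\end{prop}

Since $\psi\in\Nl_\Lambda(\X)$, the main theorem follows at once.

\begin{thm}[Sampling theorem for irreducible surfaces]\label{thm:main}
Let $\psi$ be any irreducible trigonometric polynomial with bandwidth $\Lambda$. Given $N\ge|\Lambda|-1$ independent random samples on $\Sf[\psi]$, we have $\Nl_\Lambda(\X)=\mathbb C\psi$ with probability one. Hence $\Sf[\psi]$ is recovered as the zero set of any nonzero null-space vector.
\end{thm}

These two statements are Proposition 4 and Theorem 5 of \cite{ZJ}, with ``almost all surfaces'' strengthened to ``all surfaces''.

\subsection{Case 2: Several irreducible surfaces, minimal lifting}

Let $\psi=\psi_1\cdots\psi_M$, where the $\psi_i$ are irreducible and none divides another. In this case and the next, we take independent samples, of which $N_i$ are random samples on $\Sf[\psi_i]$. This covers independent uniform samples on $\Sf[\psi]$: condition on the component of each sample, noting that the overlaps have zero area by Lemma \ref{lem:inter}. For $I\subseteq\{1,\dots,M\}$ with complement $I^c$, put
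\[
\psi_I=\prod_{i\in I}\psi_i,\qquad \Lambda_I=B(\psi_I),\qquad N_I=\sum_{i\in I}N_i .
\]
We also write $\Lambda=B(\psi)$ and $\Lambda_i=B(\psi_i)$. Non-rectangular bandwidths are treated in Section \ref{sec:last}.

\begin{prop}\label{prop:union}
Let $\Gamma\subset\mathbb Z^n$ be finite, and let $d_I$ be the dimension of the space of multiples of $\psi_I$ in $T_\Gamma$. Then
\[
\dim\Nl_\Gamma(\X)\ \ge\ \max_I\,(d_I-N_{I^c})
\]
for every position of the samples, and equality holds with probability one.
\end{prop}

\begin{thm}[Sampling theorem for unions]\label{thm:union}
If
\begin{equation}\label{hall}
N_I\ge|\Lambda_I|-1\quad\text{for every }I\subseteq\{1,\dots,M\},
\end{equation}
then $\Nl_\Lambda(\X)=\mathbb C\psi$ with probability one. Otherwise $\dim\Nl_\Lambda(\X)\ge2$ for every position of the samples.
\end{thm}

Proposition 6 and Theorem 7 of \cite{ZJ} impose \eqref{hall} only for single components and for the whole union. For $M\le2$ this is all of \eqref{hall}, so Theorem \ref{thm:union} proves those statements.

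For $M=3$ they need the correction above. Take any three distinct irreducible curves of bandwidth $3\times3$, so that $\Lambda$ is $7\times7$. The counts $(N_1,N_2,N_3)=(8,8,32)$ satisfy $N_i\ge8$ and $N\ge48$, and they occur with positive probability for 48 uniform samples. The polynomials $\gamma$ in $T_{\Lambda_{\{1,2\}}}$ that vanish at the 16 samples on the first two curves form a space of dimension at least $25-16=9$. Each product $\psi_3\gamma$ is a null-space vector. The rank is therefore at most $40$, instead of $48$.

\subsection{Case 3: Over-estimated bandwidth}

\begin{thm}[Non-minimal lifting]\label{thm:nonmin}
Let $\Gamma\supseteq\Lambda$ be a box, and put $\Gamma_I=\Gamma\ominus\Lambda_{I^c}$. If
\begin{equation}\label{hall2}
N_I\ge|\Gamma_I|-|\Gamma\ominus\Lambda|\quad\text{for every }I\subseteq\{1,\dots,M\},
\end{equation}
then with probability one $\Nl_\Gamma(\X)=\psi\,T_{\Gamma\ominus\Lambda}$. In that event $\rank\Phi_\Gamma(\X)=|\Gamma|-|\Gamma\ominus\Lambda|$, and $\Sf[\psi]$ is the common zero set of the null-space. If \eqref{hall2} fails, the null-space is always larger.
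\end{thm}

For $M=1$ the condition is $N\ge|\Gamma|-|\Gamma\ominus\Lambda|$, which gives Proposition 8 of \cite{ZJ}. For $M=2$ we obtain Proposition 9 of \cite{ZJ}, with the auxiliary bandwidths that are left unspecified there taken to be $\Gamma_{\{i\}}$. Indeed, $\Gamma_{\{i\}}\ominus\Lambda_i=\Gamma\ominus\Lambda$.

\section{Conclusion}

The sampling theorem for band-limited surfaces follows from one elementary observation: eliminating a well-chosen variable places each common zero of two coprime trigonometric polynomials on one of countably many manifolds of codimension two. The rest is linear algebra. The same observation gives the exact sampling conditions for unions, where every subset of the components must receive enough samples.

\section{Appendix}

\subsection{Intersection of surfaces}\label{sec:inter}

\begin{lem}\label{lem:inter}
Let $\psi$ and $\eta$ be trigonometric polynomials such that $\psi$ is irreducible and does not divide $\eta$. Then $\Sf[\psi]\cap\Sf[\eta]$ has zero area.
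\end{lem}

\begin{proof}
Fix $l\in\{1,\dots,n\}$. The polynomials $\mathcal P[\psi]$ and $\mathcal P[\eta]$ are coprime. By Gauss's lemma they remain coprime as polynomials in $z_l$ over the field of rational functions of the other variables. Euclid's algorithm writes $1$ as a combination of them. Clearing denominators gives trigonometric polynomials $a,b,\rho_l$ with
\[
a\psi+b\eta=\rho_l,\qquad \rho_l\not\equiv0,\qquad \rho_l\text{ independent of }x_l .
\]

For a trigonometric polynomial $h\not\equiv0$, let $D(h)$ be the countable set of real and imaginary parts of its partial derivatives of all orders, including order zero. If $h(\x)=0$, then some $f\in D(h)$ has $f(\x)=0$ and $\nabla f(\x)\ne0$. Indeed, $h$ is analytic, so it has a derivative that is nonzero at $\x$. Take one of lowest order and omit one differentiation.

Now let $\psi(\x)=\eta(\x)=0$. Choose such an $f\in D(\psi)$, and choose $l$ with $\partial_lf(\x)\ne0$. Since $\rho_l(\x)=0$, there is also $g\in D(\rho_l)$ with $g(\x)=0$ and $\nabla g(\x)\neq0$. As $\partial_lg\equiv0$, the two gradients are independent. So $\x$ belongs to
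\[
\{\mathbf y\in\mathbb R^n: f(\mathbf y)=g(\mathbf y)=0,\ \ \nabla f(\mathbf y)\text{ and }\nabla g(\mathbf y)\text{ are independent}\}.
\]
By the implicit function theorem this set is a submanifold of dimension $n-2$, so it has zero area. There are only countably many pairs $(f,g)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rank}}\label{sec:mainproof}

\begin{proof}
Let $\Nl_t=\Nl_\Lambda(\x_1,\dots,\x_t)$. These spaces decrease from $\Nl_0=T_\Lambda$, and all of them contain $\psi$. Fix $\x_1,\dots,\x_t$ with $\dim\Nl_t\ge2$, and pick $\eta\in\Nl_t\setminus\mathbb C\psi$. By \eqref{scalar}, $\psi$ does not divide $\eta$. By Lemma \ref{lem:inter}, the independent sample $\x_{t+1}$ satisfies $\eta(\x_{t+1})\ne0$ almost surely, and then $\dim\Nl_{t+1}=\dim\Nl_t-1$.

Rank conditions define Borel events, so Fubini's theorem applies. Almost surely, each sample lowers the dimension by one until it reaches $1$. Thus $\dim\Nl_N=\max(|\Lambda|-N,1)$.
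\end{proof}

This completes the proof of Theorem \ref{thm:main}. The remaining subsections concern Cases 2 and 3.

\subsection{Proof of Proposition \ref{prop:union}}

\begin{proof}
The multiples of $\psi_I$ vanish at all samples on the components in $I$. The other samples impose $N_{I^c}$ linear conditions on them. This gives the inequality.

For $A\subseteq\{1,\dots,N\}$, let $\Nl(A)$ be the null-space of the samples indexed by $A$. Let $i(t)$ be the component on which $\x_t$ is drawn. Almost surely, the following holds for all of the finitely many pairs $(A,t)$ with $t\notin A$:
\begin{quote}
$(*)$ If column $t$ of $\Phi_\Gamma(\X)$ is in the span of the columns in $A$, then $\psi_{i(t)}$ divides every element of $\Nl(A)$.
\end{quote}
To see this, fix the samples in $A$. If some $\eta\in\Nl(A)$ is not divisible by $\psi_{i(t)}$, then $\eta(\x_t)\ne0$ almost surely by Lemma \ref{lem:inter}, and column $t$ is outside the span. Now apply Fubini's theorem as before.

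Assume $(*)$. Let $R$ index the columns that appear with a nonzero coefficient in some linear relation among the columns, and put $I=\{i(t):t\in R\}$. For $t\in R$, column $t$ is in the span of the columns in $R\setminus\{t\}$. So $(*)$ shows that $\psi_{i(t)}$ divides every element of $\Nl(R)$. By unique factorization $\psi_I$ does too, and hence $\dim\Nl(R)\le d_I$.

Each column outside $R$ takes part in no relation, so it raises the rank by one. These columns include all $N_{I^c}$ samples drawn on the components outside $I$. Therefore
\[
\dim\Nl_\Gamma(\X)=\dim\Nl(R)-(N-|R|)\le d_I-N_{I^c}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{thm:union} and \ref{thm:nonmin}}\label{sec:last}

\begin{proof}
By \eqref{multiples}, $d_{I^c}=|\Gamma_I|$. Proposition \ref{prop:union} thus gives $\dim\Nl_\Gamma(\X)\ge\max_I(|\Gamma_I|-N_I)$, with equality almost surely. The term $I=\emptyset$ equals $|\Gamma\ominus\Lambda|$, the dimension of the subspace $\psi\,T_{\Gamma\ominus\Lambda}$ of $\Nl_\Gamma(\X)$. Condition \eqref{hall2} says exactly that no other term is larger. This subspace contains $\psi$ and consists of multiples of $\psi$, so its common zero set is $\Sf[\psi]$. This proves Theorem \ref{thm:nonmin}.

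For $\Gamma=\Lambda=\Lambda_I+\Lambda_{I^c}$ we have $\Gamma_I=\Lambda_I$ and $\Gamma\ominus\Lambda=\{\mathbf 0\}$, which gives Theorem \ref{thm:union}.
\end{proof}

\noindent{\it Remark.} Both theorems also hold when $B(h)$ is redefined as the set of lattice points in the convex hull of $\supp h$, and $\Gamma$ is the set of lattice points in a bounded convex set. For every $\mathbf u\in\mathbb R^n$, the degree $\max\{\mathbf u^T\kk:\kk\in\supp h\}$ is additive in products, because the product of the top-degree parts is nonzero. Using all directions $\mathbf u$ in place of the coordinate directions gives \eqref{multiples} and $\Lambda\ominus\Lambda_{I^c}=\Lambda_I$. The proof above needs nothing else about the shape of the bandwidths.

\end{document}
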